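# Correctors Suffice: Resolvent Convergence on Directed Graphs without Spectral Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolvent-based graph networks owe their insensitivity to resolution to one limit theorem: As the edge weights inside clusters grow, the resolvent of the Laplacian approaches that of the graph in which these clusters are collapsed. For directed graphs, this theorem of Koke & Cremers (2023) has been approached through the spectral theory of non-self-adjoint operators. Here we derive it by solving one linear equation and multiplying out one product of matrices. The argument adapts the classical corrector method and uses no functional calculus, spectral projection or a priori resolvent bound. It works at every complex parameter for which the limit resolvent exists and gives an exact formula for the error. Stability of filters and of entire networks then follows by continuity.

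## 1 Introduction

One object can often be described by several graphs of different resolution, and a graph neural network should assign similar features to all of them. Filters built from the resolvent $R_y(L)=(L-y\cdot Id)^{-1}$ of the graph Laplacian achieve this. Koke et al. (2023) showed so for undirected graphs, and the HoloNet paper of Koke & Cremers (2023) for directed ones. The main theorem of the latter work (Theorem 3.2 there) states that $R_y(L)$ converges to the resolvent of a collapsed graph when the weights within clusters are scaled by $c\to\infty$. Its stability theorems for filters and networks both rest on this result.

The original proof splits $L=L_{\rm reg}+cL_{\rm high}$ and first studies $cL_{\rm high}$ alone. Its resolvent is shown to approach a multiple of a spectral projection, by means of the Jordan–Chevalley decomposition. The second resolvent formula and perturbation estimates for inverses then bring back $L_{\rm reg}$. Finally, the projection and the resulting limit are translated into graph terms. Koke et al. (2026) also use the resolvent-formula route, for undirected graphs.

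Koke (2026a) has since extended this strategy to closed operators, working with Riesz projectors whose quasi-nilpotent part vanishes. Koke (2026b) applies it to a larger class of graphs than the one considered here. Specialized to the HoloNet setting, the argument still passes through the spectral analysis of $L_{\rm high}$.

An older tool comes from the averaging theory of Markov processes. There a test function $f$ is replaced by $f+h/c$, with the *corrector* $h$ chosen to cancel an unwanted term (Kurtz, 1973; see also Papanicolaou, 1976). We borrow this idea. In Kurtz's theorem it is combined with contraction semigroups and an ergodic projection. Likewise, the self-adjoint Theorem 2.1 of Koke (2026a) combines an equation for the large operator with a uniform resolvent bound. On a finite graph these additional ingredients turn out to be unnecessary.

**Contributions:** We apply the corrector to the whole candidate limit matrix. This gives one identity, from which existence of the resolvent, convergence and the rate can all be read off. The result is a short, self-contained proof of the main HoloNet theorem under its original hypotheses. It covers every admissible $y\in\mathbb C$, whereas the original proof is written for $y<0$. We also recover the stability theorems for filters and networks, backward filters included.

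## 2 Signals and Laplacians on two-scale directed Graphs

We begin by fixing the setting, which is that of Koke & Cremers (2023).

**Weighted directed graphs:** The graph $G$ has $N<\infty$ nodes, node weights $\mu_i>0$ and edge weights $W_{ij}\ge0$. An entry $W_{ij}>0$ represents an edge from $j$ to $i$.

**Feature spaces:** Signals $x\in\mathbb C^N$ carry the inner product $\langle u,x\rangle=\sum_i\overline{u_i}\,x_i\,\mu_i$. Adjoints, orthogonality and operator norms refer to it. For a feature matrix $X$ we set $\|X\|^2=\sum_{i,j}|X_{ij}|^2\mu_i$, so that $\|TX\|\le\|T\|\,\|X\|$.

**Laplacians:** The in-degree Laplacian of $W$ acts as
$$(Lx)_i=\frac1{\mu_i}\sum_jW_{ij}(x_i-x_j).\tag{1}$$
It depends linearly on $W$ and ignores self-loops.

**Two scales:** We take $W=W^{\rm reg}+c\,W^{\rm high}$ with fixed non-negative matrices $W^{\rm reg},W^{\rm high}$ and $c>0$. The Laplacian is then $L_c=L_{\rm reg}+cL_{\rm high}$. Nothing more is required of $W^{\rm reg}$. The graph $G_{\rm high}$ with weights $W^{\rm high}$ satisfies **Kirchhoff's assumption**
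$$\sum_jW^{\rm high}_{ij}=\sum_jW^{\rm high}_{ji}\qquad\text{for every node }i.\tag{2}$$

**Reaches:** For each node, consider the set of nodes reachable from it along directed paths, including the node itself. A **reach** is a maximal set of this form (Caughman & Veerman, 2006). Koke & Cremers (2023) word the definition in terms of strongly connected sets without outgoing edges. Under (2), both versions give the connected components of $G_{\rm high}$ with directions ignored (Appendix B, Step 1).

## 3 Resolvent Convergence on directed Graphs

### 3.1 The limit graph

Large weights force a signal to be nearly constant on each reach of $G_{\rm high}$. This suggests treating each reach as one node:

**Definition 3.1** (Koke & Cremers, 2023). The nodes of $\underline G$ are the reaches of $G_{\rm high}$. Its edge and node weights are
$$\underline W_{RP}=\sum_{r\in R}\sum_{p\in P}W_{rp},\qquad\underline\mu_R=\sum_{r\in R}\mu_r,$$
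and $\underline L$ is its in-degree Laplacian. Signals pass between $G$ and $\underline G$ by averaging and by copying:
$$(J^\downarrow x)_R=\frac1{\underline\mu_R}\sum_{r\in R}\mu_rx_r,\qquad(J^\uparrow v)_r=v_R\quad\text{for }r\in R.$$

Edges of $G_{\rm high}$ become self-loops in $\underline G$, so $\underline L$ does not depend on $c$. The main theorem now reads:

**Theorem 3.2.** Suppose $y\in\mathbb C$ is not an eigenvalue of $\underline L$. Then $R_y(L_c)$ exists for all large $c$, and
$$\big\|R_y(L_c)-J^\uparrow R_y(\underline L)J^\downarrow\big\|=O(1/c)\qquad\text{as }c\to\infty.$$
In particular, $\|R_y(L_c)X-J^\uparrow R_y(\underline L)J^\downarrow X\|\to0$ for every feature matrix $X$.

The condition on $y$ only asks that the limit be defined, and we keep it throughout. It holds whenever $\operatorname{Re}y<0$, because the Gershgorin discs of a Laplacian lie in the closed right half-plane.

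### 3.2 The corrector

Appendix B contains the complete proof. To describe its mechanism, write
$$A=L_{\rm reg}-y\cdot Id,\qquad S=J^\uparrow R_y(\underline L)J^\downarrow.$$
We try $S$ as an inverse of $A+cL_{\rm high}$. Since $L_{\rm high}S=0$, the residual is $Id-AS$, whatever the value of $c$. Its columns have mean zero on every reach, and such signals lie in the range of $L_{\rm high}$. So there is a matrix $C$ with $L_{\rm high}C=Id-AS$. Adding the small term $C/c$ to $S$ then cancels the residual:
$$\boxed{(A+cL_{\rm high})\,(S+C/c)=Id+AC/c.}\tag{3}$$
The right-hand side tends to $Id$ and the second factor tends to $S$. Hence the inverse of the first factor tends to $S$.

**Comparison with earlier arguments:** Table 1 lists the steps that (3) removes. What remains is the statement about the range of $L_{\rm high}$, which follows from a sum of squares.

| Step | Koke & Cremers (2023), App. F | Koke (2026a), Thm. 3.3 | Via Kurtz (1973) | Here |
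|---|---|---|---|---|
| Limit of the resolvent of $cL_{\rm high}$ alone | Jordan–Chevalley decomposition | Riesz projector, Neumann series | hypothesis to be checked | not needed |
| Identifying the resulting projection with $J^\uparrow J^\downarrow$ | needed | needed | needed | not needed |
| A priori bound on $R_y(L_c)$ | needed | not needed | needed | not needed |

*Table 1: Steps required by different routes to Theorem 3.2.*

**Size of the Error:** The corrector also shows which property of the clusters governs the speed of convergence. Suppose some reach has at least two nodes, as otherwise the error is zero. Set
$$\gamma=\min\Big\{\tfrac12\sum_{i,j}W^{\rm high}_{ij}|w_i-w_j|^2\ :\ \|w\|=1,\ J^\downarrow w=0\Big\},\qquad\kappa=1+\|A\|\,\|S\|.$$

**Corollary 3.3.** We have $\gamma>0$. If $c\gamma\ge2\kappa\|A\|$, then $R_y(L_c)$ exists and $\|R_y(L_c)-S\|\le2\kappa^2/(c\gamma)$.

Here $\gamma$ is the spectral gap of the symmetrization of $G_{\rm high}$, while $\kappa$ depends on $G_{\rm high}$ only through its reaches. This is a directed counterpart of the gap estimate of Koke et al. (2023).

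**Stability of Filters:** Consider filters $g_\theta(L)=\sum_{k=1}^K\theta_kR_y(L)^k$. They inherit the convergence, whether they are applied to the Laplacian or to its adjoint:

**Theorem 3.4.** As $c\to\infty$, we have $g_\theta(L_c)\to J^\uparrow g_\theta(\underline L)J^\downarrow$ and $g_\theta(L_c^*)\to J^\uparrow g_\theta(\underline L^*)J^\downarrow$.

The first claim is Theorem 3.3 of Koke & Cremers (2023). Corollary 3.3 and Theorem 3.4 are proved in Appendix C.

## 4 Networks on directed Graphs: Dir-ResolvNet

A Dir-ResolvNet consists of one or more layers of the form
$$X\longmapsto\rho\Big(\alpha\sum_{k=1}^KR_y(L)^kX\,\Theta^{\rm fwd}_k+(1-\alpha)\sum_{k=1}^KR_y(L^*)^kX\,\Theta^{\rm bwd}_k+\mathbb 1b\Big).\tag{4}$$
Each layer has its own weight matrices $\Theta_k^{\rm fwd/bwd}$ and its own bias row $b$. As in the original work, the bias is the same at all nodes. The non-linearity $\rho$ acts entrywise, and we only need it to be continuous. Graph-level features are formed as $\Omega(X)_j=\sum_i|X_{ij}|\mu_i$, using the node weights of the graph at hand.

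**Theorem 4.1.** Let $\Phi_c$ and $\underline\Phi$ be the feature maps of one Dir-ResolvNet, run on $G$ and on $\underline G$ respectively. For every $X$, as $c\to\infty$,
$$\Phi_c(X)\to J^\uparrow\underline\Phi(J^\downarrow X)\qquad\text{and}\qquad\Omega(\Phi_c(X))\to\Omega(\underline\Phi(J^\downarrow X)).$$

In the limit, the network thus sees only the collapsed graph and the averaged input. The second claim is Theorem 4.2 of Koke & Cremers (2023). The proof is in Appendix C.

## 5 A worked Example

We illustrate the construction on four nodes of unit weight, with $y=-1$. Let $G_{\rm high}$ consist of the directed cycle $1\to2\to3\to1$ and the isolated node $4$. Let the only regular edge be $1\to4$. All non-zero entries of $W^{\rm high}$ and $W^{\rm reg}$ equal one. Then
$$L_{\rm high}x=(x_1-x_3,\ x_2-x_1,\ x_3-x_2,\ 0),\qquad Ax=(x_1,\ x_2,\ x_3,\ 2x_4-x_1).$$

**The corrector:** With $m=(x_1+x_2+x_3)/3$, we find $Sx=(m,m,m,(m+x_4)/2)$. The residual is $x-ASx=(x_1-m,\ x_2-m,\ x_3-m,\ 0)$. It equals $L_{\rm high}w$ for
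$$w=Cx=\tfrac13(x_1-x_2,\ x_2-x_3,\ x_3-x_1,\ 0).$$
The error formula (8) below gives $c\,(R_{-1}(L_c)-S)x\to(w_1,w_2,w_3,w_1/2)$. The rate $1/c$ therefore cannot be improved.

**A priori bounds:** For every $c$, the resolvent $R_{-1}(L_c)$ maps $(2,2,2,0)$ to the longer vector $(2,2,2,1)$. The estimate $\|R_y(L_c)\|\le1/|y|$, which appears in the original proof, can thus fail in the 2-norm on directed graphs. That step can be repaired by passing to the maximum norm. Our argument does not use it.

## 6 Conclusion

We reproved the resolvent limit theorem behind HoloNets by correcting the expected limit with a term of order $1/c$. Kirchhoff's assumption guarantees that the corrector exists, and one matrix identity then gives invertibility, convergence and the error. Filters and networks follow by continuity. The extensions to infinite graphs, unbounded operators and clusters violating (2) in Koke (2026a;b) are not addressed here.

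## References

J. S. Caughman and J. J. P. Veerman. Kernels of directed graph Laplacians. *Electronic Journal of Combinatorics*, 13:R39, 2006.

F. Chung. Laplacians and the Cheeger inequality for directed graphs. *Annals of Combinatorics*, 9:1–19, 2005.

C. Koke. Large coupling convergence beyond definiteness. arXiv:2601.18055, 2026a.

C. Koke. Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026b.

C. Koke and D. Cremers. HoloNets: Spectral convolutions do extend to directed graphs. arXiv:2310.02232, 2023.

C. Koke, A. Saroha, Y. Shen, M. Eisenberger and D. Cremers. ResolvNet: A graph convolutional network with multi-scale consistency. arXiv:2310.00431, 2023.

C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein and D. Cremers. Graph neural networks are not continuous across graph resolutions. arXiv:2605.31315, 2026.

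T. G. Kurtz. A limit theorem for perturbed operator semigroups with applications to random evolutions. *Journal of Functional Analysis*, 12:55–67, 1973.

G. C. Papanicolaou. Some probabilistic problems and methods in singular perturbations. *Rocky Mountain Journal of Mathematics*, 6(4), 1976.

## A Notation

| Symbol | Meaning |
|---|---|
| $L_c=L_{\rm reg}+cL_{\rm high}$ | in-degree Laplacian of $G$ |
| $\underline L$ | in-degree Laplacian of the collapsed graph $\underline G$ |
| $R,\ P$ | reaches of $G_{\rm high}$ |
| $J^\downarrow,\ J^\uparrow$ | averaging over reaches, copying to reaches |
| $R_y(T)$ | $(T-y\cdot Id)^{-1}$ |
| $A$ | $L_{\rm reg}-y\cdot Id$ |
| $S$ | the limit $J^\uparrow R_y(\underline L)J^\downarrow$ |
| $C$ | a corrector, i.e. a solution of $L_{\rm high}C=Id-AS$ |
| $\mathbb 1$ | the all-ones column vector |

## B Proof of Theorem 3.2

We recall the claim: Under (2), if $y$ is not an eigenvalue of $\underline L$, then $R_y(L_c)=(A+cL_{\rm high})^{-1}$ exists for large $c$ and differs from $S$ by $O(1/c)$.

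*Proof.* **Step 1: Unpacking the definitions.** Summing (2) over a set of nodes shows that, in $G_{\rm high}$, the weight entering the set equals the weight leaving it. No edge leaves the set of nodes reachable from a given node. Hence no edge enters it, and it is the whole connected component of that node. The reaches are therefore the connected components of $G_{\rm high}$.

So the reaches partition the nodes, and no edge of $G_{\rm high}$ joins two of them. From (1) and Definition 3.1 we read off
$$J^\downarrow J^\uparrow=Id,\qquad\langle J^\uparrow v,x\rangle=\langle v,J^\downarrow x\rangle,\qquad L_{\rm high}J^\uparrow=0,\tag{5}$$
as well as
$$(J^\downarrow L_cJ^\uparrow v)_R=\frac1{\underline\mu_R}\sum_P\sum_{r\in R}\sum_{p\in P}W_{rp}(v_R-v_P)=(\underline Lv)_R.$$
Together these give
$$J^\downarrow AJ^\uparrow=\underline L-y\cdot Id.\tag{6}$$

**Step 2: If $J^\downarrow x=0$, then $x$ lies in the range of $L_{\rm high}$.** We use the standard energy identity for circulations (cf. Chung, 2005):
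$$2\operatorname{Re}\langle u,L_{\rm high}u\rangle=\sum_{i,j}W^{\rm high}_{ij}\big(|u_i-u_j|^2+|u_i|^2-|u_j|^2\big)=\sum_{i,j}W^{\rm high}_{ij}|u_i-u_j|^2.\tag{7}$$
The first equality expands $2\operatorname{Re}\big[\overline{u_i}(u_i-u_j)\big]$, and the second uses (2).

Let $u$ be orthogonal to the range of $L_{\rm high}$. Then (7) vanishes, so $u$ is constant on each reach, say $u=J^\uparrow v$. Hence $\langle u,x\rangle=\langle v,J^\downarrow x\rangle=0$. This shows $x\in(\operatorname{ran}L_{\rm high})^{\perp\perp}=\operatorname{ran}L_{\rm high}$.

**Step 3: Correcting $S$.** By (6), we have $J^\downarrow AS=J^\downarrow$, that is, $J^\downarrow(Id-AS)=0$. Applying Step 2 to each column yields a matrix $C$, independent of $c$, with $L_{\rm high}C=Id-AS$. By (5), $L_{\rm high}S=0$. Therefore
$$(A+cL_{\rm high})(S+C/c)=AS+L_{\rm high}C+AC/c=Id+AC/c.$$
For $c>\|AC\|$ the right-hand side is invertible. Hence so is the square matrix $A+cL_{\rm high}$, and
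$$R_y(L_c)=(S+C/c)(Id+AC/c)^{-1}\longrightarrow S.$$
Subtracting $S$ gives the exact error
$$R_y(L_c)-S=\frac1c\,(Id-SA)\,C\,(Id+AC/c)^{-1}=O(1/c).\tag{8}$$
This proves the theorem. $\square$

## C Stability of Resolvents, Filters and Networks

Here we derive the remaining results of Sections 3 and 4. None of them is used in Appendix B.

*Proof of Corollary 3.3.* The minimum defining $\gamma$ is attained by compactness. If it were zero, a minimizer would be constant on each reach and have mean zero there, contradicting $\|w\|=1$.

By (5), we may replace $C$ by $C-J^\uparrow J^\downarrow C$ and so assume $J^\downarrow C=0$. For $w=Cx$, identity (7) gives
$$\gamma\|w\|^2\le\operatorname{Re}\langle w,L_{\rm high}w\rangle=\operatorname{Re}\langle w,(Id-AS)x\rangle\le\kappa\|w\|\,\|x\|.$$
Thus $\|C\|\le\kappa/\gamma$. If $c\gamma\ge2\kappa\|A\|$, then $\|AC/c\|\le1/2$, so (8) applies and $\|(Id+AC/c)^{-1}\|\le2$. Inserting these bounds and $\|Id-SA\|\le\kappa$ into (8) proves the claim. $\square$

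*Proof of Theorem 3.4.* Since $J^\downarrow J^\uparrow=Id$, Theorem 3.2 gives
$$R_y(L_c)^k\to S^k=J^\uparrow R_y(\underline L)^kJ^\downarrow\qquad\text{for all }k\ge1.$$
Taking linear combinations proves the first claim.

The matrix $\underline L$ is real, so $\overline y$ is not an eigenvalue of it either. Theorem 3.2 at $\overline y$, together with $(J^\uparrow)^*=J^\downarrow$, yields
$$R_y(L_c^*)=R_{\overline y}(L_c)^*\to\big(J^\uparrow R_{\overline y}(\underline L)J^\downarrow\big)^*=J^\uparrow R_y(\underline L^*)J^\downarrow.$$
Powers and linear combinations are handled as before. $\square$

*Proof of Theorem 4.1.* Let $\Lambda_c$ and $\underline\Lambda$ denote one layer (4) on $G$ and on $\underline G$, and suppose $Z_c\to Z$. The map $J^\uparrow$ only copies rows. It therefore commutes with $\rho$ and sends the bias on $\underline G$ to the bias on $G$. Theorem 3.4 and continuity of $\rho$ now give
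$$\Lambda_c(Z_c)\to J^\uparrow\underline\Lambda(J^\downarrow Z).$$
Starting from $Z_c=X$, we apply this to each layer in turn and cancel $J^\downarrow J^\uparrow=Id$ between layers. This yields $\Phi_c(X)\to J^\uparrow\underline\Phi(J^\downarrow X)$.

Finally, $\Omega$ is continuous, and every feature matrix $Y$ on $\underline G$ satisfies
$$\Omega(J^\uparrow Y)_j=\sum_R\sum_{r\in R}|Y_{Rj}|\,\mu_r=\Omega(Y)_j.$$
The graph-level claim follows. $\square$
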